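# A Square-Root Law for the Storage Capacity of Exponential Correlation Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential correlation neural network whose output is a weighted average is also known as a modern Hopfield network, or as recurrent softmax attention. It is commonly regarded as a winner-take-all model, able to store one pattern per hidden neuron. In this paper, we determine how many patterns it can store with a fixed noise tolerance when its weights are chosen optimally. With $P$ hidden neurons, the answer is $\exp(\Theta(\sqrt P))$. More generally, if the hidden layer consists of softmax heads of sizes $P_1,\dots,P_H$, the logarithm of the capacity has order $\sqrt{P_1}+\dots+\sqrt{P_H}$. This holds for real, complex, quaternion, and octonion-valued networks, and for basins of attraction whose radius is any fixed fraction, below one half, of the diameter of the stored set. The order is attained with polynomial recall time, and slow relaxation is unavoidable: one head with bounded relaxation time stores at most $P^{O(\log P)}$ patterns.

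## 1. Introduction

An associative memory is judged by how many patterns it stores and by how much noise it removes. In this paper, we determine the storage capacity, at a prescribed noise tolerance, of exponential correlation networks with a hidden layer of given size.

Chiueh and Goodman [1] introduced recurrent correlation neural networks, and Valle and Lobo [2] extended them to hypercomplex number systems. The latter authors gave an energy function and compared, by experiments, the noise tolerance of several exponential correlation neural networks (ECNNs). We study the ECNN whose output is the weighted average itself, with no further activation function. This model goes back to Chiueh and Tsai [3]. It is the modern Hopfield network of Ramsauer et al. [4], and its update is the attention operation with tied keys and values.

Exponential networks can store exponentially many patterns in terms of the number of visible neurons [1, 4, 5, 6]. However, these results spend one hidden neuron on each pattern. The capacity is accordingly described as at most linear in the number of hidden neurons [7, 8], and this limitation has been attributed to the winner-take-all behavior of the hidden layer [8]. Several architectures were designed to reach exponential capacity with few neurons. Shafiei Kafraj, Krotov, and Latham [8] use threshold units, Chandra et al. [9] combine winner-take-all modules, and Chaudhuri and Fiete [10] embed expander codes in networks of binary neurons. In these models, as in ours, the stored patterns form a structured set.

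The attractors of a single softmax layer are modes of a Gaussian mixture with a common covariance. Edelsbrunner, Fasy, and Rote [11] constructed such mixtures with $P$ components and about $P^{1.26}$ modes. In the other direction, fewnomial theory bounds the number of nondegenerate critical points by $\exp(O(P^2))$ [12, 13]. Counting all modes is a different problem from ours, because a mode with a tiny basin corrects almost no noise.

Let $M_\rho(P_1,\dots,P_H)$ be the largest number of patterns that a network with heads of sizes $P_1,\dots,P_H$ can store, if each basin must contain a ball whose radius is $\rho$ times the diameter of the stored set. Necessarily $\rho<1/2$. We prove that, for every $0<\rho<1/2$,

$$
c_\rho\sum_{h=1}^H\sqrt{P_h}\ \le\ \log M_\rho(P_1,\dots,P_H)\ \le\ \frac{C}{\rho}\sum_{h=1}^H\sqrt{P_h}
\tag{1}
$$

whenever the sum is large enough. Winner-take-all behavior would give only $\sum_h\log P_h$. The upper bound holds for all weights, temperatures, and numbers of visible neurons.

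Section 2 defines the networks and their capacity. The upper bounds are proved in Section 3, and the matching construction is given in Section 4. Section 5 contains examples and Section 6 contains concluding remarks. Two approximation lemmas are left to the appendix.

## 2. Basic Concepts on Exponential Correlation Neural Networks

Let $\mathbb H$ be a fixed Cayley–Dickson algebra, such as the real numbers, complex numbers, quaternions, or octonions. The correlation

$$\langle x,y\rangle=\sum_{i=1}^N\operatorname{Re}\{\bar x_iy_i\}$$

makes $\mathbb H^N$ a real Euclidean space. We denote its norm by $|\cdot|$. Derivatives, traces, and dimensions are taken over the reals.

**Definition 1 (Normalized ECNN).** Consider head sizes $P_1,\dots,P_H\ge2$, vectors $u^{h\xi}\in\mathbb H^N$, biases $b_{h\xi}\in\mathbb R$, and a parameter $\alpha>0$. The network iterates the map

$$
T(x)=\sum_{h=1}^H\sum_{\xi=1}^{P_h}w_{h\xi}(x)u^{h\xi},
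\qquad
w_{h\xi}(x)=\frac{e^{\alpha\langle u^{h\xi},x\rangle+b_{h\xi}}}{\sum_{\xi'=1}^{P_h}e^{\alpha\langle u^{h\xi'},x\rangle+b_{h\xi'}}}.
$$

Throughout the paper, we write $S=\sum_h\sqrt{P_h}$.

**Definition 2 (Storage capacity).** A finite set $\mathcal A\subset\mathbb H^N$ with at least two points is *stored with noise tolerance* $\rho>0$ if

$$
\lim_{t\to\infty}T^t(y)=x
\quad\text{whenever } x\in\mathcal A \text{ and } |y-x|\le\rho\operatorname{diam}\mathcal A .
$$

The *capacity* $M_\rho(P_1,\dots,P_H)$ is the supremum of $|\mathcal A|$ over all $N$ and all networks with these head sizes.

The balls in Definition 2 are disjoint, so $\rho<1/2$. The definition is invariant under translations and dilations. After multiplying the state and the vectors by $\sqrt\alpha$, we may therefore assume that $\alpha=1$.

With this normalization, $T$ is the gradient of the convex function

$$\psi(x)=\sum_h\log\sum_\xi e^{\langle u^{h\xi},x\rangle+b_{h\xi}} .$$

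As in [1, 2, 4], convexity yields an energy function. Indeed, the inequality $\psi(T(x))\ge\psi(x)+\langle T(x),T(x)-x\rangle$ shows that $E(x)=|x|^2/2-\psi(x)$ satisfies

$$E(T(x))\le E(x)-\tfrac12|T(x)-x|^2. \tag{2}$$

We shall also use a probabilistic description. Let $p_x$ be the law of independent indices $\xi_1,\dots,\xi_H$, where $\xi_h=\xi$ with probability $w_{h\xi}(x)$. Put $U_h=u^{h\xi_h}$ and $U=\sum_hU_h$. Then

$$
T(x)=\mathbb E_xU,\qquad A(x):=DT(x)=\operatorname{Cov}_x(U),\qquad
\log\frac{p_y}{p_x}=\langle U,y-x\rangle-\psi(y)+\psi(x).
\tag{3}
$$

## 3. Upper Bounds on the Storage Capacity

**Theorem 1.** There is an absolute constant $C$ such that every set $\mathcal A$ stored with noise tolerance $\rho$ satisfies

$$\log|\mathcal A|\le CS/\rho. \tag{4}$$

If, in addition, $\|DT(x)\|\le1-1/t_*$ for some $t_*\ge1$ and all $x\in\mathcal A$, then

$$\log|\mathcal A|\le C\,t_*\,\frac{\log(2/\rho)}{\rho^2}\sum_{h=1}^H\log^2P_h. \tag{5}$$

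**Remark 1.** The square root arises as follows. Nearby attractors differ in directions where the variance of $U$ is almost one. Large basins force the fourth moments in these directions to be bounded. A distribution with $P$ atoms has both properties on a subspace of dimension at most $O(\sqrt P)$. This last step is the classical obstruction to embedding Euclidean spaces in $\ell_4^P$ [14].

**Remark 2.** The proof uses the dynamics only through the decrease of the energy and the disjointness of the basins. It therefore applies to asynchronous update as well.

Let us write $\varepsilon=\rho\operatorname{diam}\mathcal A$ and $\bar\varepsilon=\min\{\varepsilon,1\}$. Relative entropy is denoted by $\mathrm{KL}$.

**Lemma 1.** For $x,y\in\mathcal A$, we have $0\preceq A(x)\preceq I$ and

$$\mathbb E_xe^{\langle U-x,v\rangle}\le e^{|v|^2/2}\qquad\text{for }|v|\le\varepsilon, \tag{6}$$

$$\mathrm{KL}(p_x\|p_y)+\mathrm{KL}(p_y\|p_x)=|y-x|^2, \tag{7}$$

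$$\langle y-x,(I-A(x))(y-x)\rangle\le|y-x|^4. \tag{8}$$

*Proof.* Each point of $\mathcal A$ is the limit of an orbit, hence a fixed point. By (2), $E(x)\le E(x+v)$ for $|v|\le\varepsilon$, which is (6). Expanding (6) to second order gives $A(x)\preceq I$.

Put $v=y-x$ and $L=\log(p_y/p_x)$. By (3), $\sum(p_y-p_x)L=|v|^2$, which is (7). The logarithmic mean is at most the arithmetic mean, so $2(p_y-p_x)L\le(p_x+p_y)L^2$ pointwise. Summing, we obtain

$$
2|v|^2\le\langle v,A(x)v\rangle+\langle v,A(y)v\rangle+\mathrm{KL}(p_x\|p_y)^2+\mathrm{KL}(p_y\|p_x)^2 .
$$

The right-hand side is at most $\langle v,A(x)v\rangle+|v|^2+|v|^4$, and (8) follows. ∎

**Lemma 2.** Let $x\in\mathcal A$ and $\delta\ge0$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $I-A(x)$ with eigenvalue at most $\delta$. Then

$$\operatorname{tr}(\Pi A(x))\le S\sqrt{12\delta/\bar\varepsilon^{\,2}+4}.$$

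In particular, $\operatorname{tr}A(x)\le4S/\bar\varepsilon$.

*Proof.* Let $v$ be a unit vector in the range of $\Pi$, and average (6) at $\bar\varepsilon v$ and $-\bar\varepsilon v$. Since $\cosh t\ge1+t^2/2+t^4/24$ and $e^{\bar\varepsilon^2/2}\le1+\bar\varepsilon^2/2+\bar\varepsilon^4/6$, we get

$$\mathbb E_x\langle U-x,v\rangle^4\le B:=12\delta/\bar\varepsilon^{\,2}+4 .$$

Put $m_h=\mathbb E_xU_h$. By independence and Jensen's inequality, the same bound holds for $U_h-m_h$ in place of $U-x$. Taking $v$ parallel to $\Pi(u^{h\xi}-m_h)$ gives $w_{h\xi}|\Pi(u^{h\xi}-m_h)|^4\le B$. Therefore

$$
\operatorname{tr}(\Pi A(x))=\sum_{h,\xi}w_{h\xi}|\Pi(u^{h\xi}-m_h)|^2\le\sqrt B\sum_{h,\xi}\sqrt{w_{h\xi}}\le S\sqrt B .
$$

The last assertion is the case $\delta=1$. ∎

The next lemma is a local packing argument of the kind used in minimax estimation [15].

**Lemma 3.** Suppose that $\operatorname{tr}A(x)\le m$ on $\mathcal A$. Every subset of $\mathcal A$ of diameter at most $s$ splits into at most $\exp(256m+4\sum_h\log P_h)$ sets of diameter at most $s/2$.

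*Proof.* Choose a maximal family $\mathcal N$ of points of the subset with mutual distances greater than $s/4$. It suffices to bound $|\mathcal N|$. Draw $X$ uniformly from $\mathcal N$, and then draw $k=\lfloor128m/s^2\rfloor+1$ independent samples from $p_X$.

The average of the corresponding vectors $U$ has mean square distance at most $m/k$ from $X$. With probability at least $1/2$, it lies within $s/8$ of $X$ and thus identifies $X$.

The mutual information between $X$ and one sample is at most $s^2$ by (7). It is also at most $\sum_h\log P_h$. Fano's inequality now gives

$$
\tfrac12\log|\mathcal N|-\log2\le k\min\Big\{s^2,\sum_h\log P_h\Big\}\le128m+\sum_h\log P_h .
$$

Since $P_h\ge2$, the lemma follows. ∎

*Proof of Theorem 1.* We claim that, for $s\ge\varepsilon$, every subset of $\mathcal A$ of diameter at most $s$ splits into at most $\exp(C'Ss/\varepsilon)$ sets of diameter at most $s/2$, where $C'$ is absolute.

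If $s>1/12$, then $1/\bar\varepsilon\le12s/\varepsilon$. The claim follows from Lemmas 2 and 3 and the inequality $\log P_h\le\sqrt{P_h}$.

If $s\le1/12$, fix a point $x$ of the subset and apply Lemma 2 with $\delta=64s^2<1/2$. Let $V$ be the range of $\Pi$. Since $A(x)\succeq I/2$ on $V$,

$$\dim V\le2S\sqrt{768s^2/\varepsilon^2+4}\le56Ss/\varepsilon .$$

For any point $y$ of the subset, (8) shows that the component of $y-x$ orthogonal to $V$ has norm at most $s/8$. The ball of radius $s$ in $V$ is covered by $17^{\dim V}$ balls of radius $s/8$. Hence the subset is covered by $17^{\dim V}$ balls of radius $s/4$, which proves the claim.

Apply the claim successively with $s=2^{-i}\operatorname{diam}\mathcal A$, for as long as $s\ge\varepsilon$. The final sets have diameter less than $\varepsilon$, so they are singletons. Thus $\log|\mathcal A|\le2C'S/\rho$, which proves (4).

Under the additional hypothesis, (8) gives $|y-x|^2\ge1/t_*$ for distinct $x,y\in\mathcal A$. Hence $\bar\varepsilon\ge\rho/\sqrt{t_*}$. By Jensen's inequality, (6) also holds for $U_h-m_h$, and it implies

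$$w_{h\xi}\,e^{\bar\varepsilon|u^{h\xi}-m_h|}\le e .$$

Using the concavity of $\log^2$ on $[e,\infty)$, we obtain

$$
\operatorname{tr}A(x)\le\bar\varepsilon^{-2}\sum_{h,\xi}w_{h\xi}\log^2\frac e{w_{h\xi}}\le\frac{t_*}{\rho^2}\sum_h\log^2(eP_h).
$$

At most $\log_2(2/\rho)$ rounds of Lemma 3 now give (5). ∎

## 4. Networks that Attain the Upper Bound

**Theorem 2.** For every $0<\rho<1/2$ there are positive constants $c_\rho$ and $C_\rho$ with the following property. For any head sizes with $S\ge C_\rho$, there is a network with zero biases and at most $S$ visible neurons that stores a set $\mathcal A$ with noise tolerance $\rho$ and

$$\log|\mathcal A|\ge c_\rho S .$$

Moreover, for $0<\delta<1$, every orbit in Definition 2 is within $\delta\operatorname{diam}\mathcal A$ of its limit after $S^{C_\rho}\log(2/\delta)$ iterations.

**Remark 3.** We first construct $2^n$ codewords that are decoded by gradient ascent on a polynomial with $O(n)$ monomials. We then show that a head with $O(k^2)$ neurons can imitate a $k$-dimensional Gaussian distribution through four moments. This makes $T$ almost the identity and lets us prescribe a quartic correction to the energy. Finally, auxiliary variables reduce the decoding polynomial to a quartic.

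### 4.1. A Code Decoded by Gradient Ascent

The code below is an expander code [16, 17] followed by the distance amplification of Alon et al. [18]. Its decoder is a smooth version of the voting procedures in [17, 19]. The additional point is to control the derivative of the decoder.

**Lemma 4.** Fix $0<\gamma<1/2$. For all large $n$ there are a set $\mathcal C$ in a Euclidean space of dimension $O(n)$ and a polynomial $F$ such that:

1. $|\mathcal C|\ge2^n$, each point of $\mathcal C$ has norm $\sqrt n$, and distances between distinct points lie in $[\sqrt2,\sqrt{2n}]$.
2. $F$ has bounded degree, bounded coefficients, no constant term, and $O(n)$ monomials.
3. If $c\in\mathcal C$ and $|z-c|^2\le(1/2-\gamma)n$, then
$$\langle\nabla F(z),z-c\rangle\le-\tfrac14|z-c|^2. \tag{9}$$

The implicit constants depend only on $\gamma$.

*Proof.* We use regular graphs $\Gamma_1,\Gamma_2$ on $\{1,\dots,n\}$, of even degrees $k,m$. Let $\lambda_i$ be the norm of the neighbor-averaging operator of $\Gamma_i$ on functions of mean zero. By Friedman's theorem [20], for fixed $k,m\ge4$ and large $n$, we may take $\lambda_1\le2/\sqrt k$ and $\lambda_2\le2/\sqrt m$. For a function $f$ with mean $\bar f$, Chebyshev's inequality gives

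$$
\#\{a:\text{the average of } f \text{ over the } \Gamma_i\text{-neighbors of } a \text{ is at least } \bar f+\delta\}\le\frac{\lambda_i^2}{\delta^2}\sum_jf(j)^2. \tag{10}
$$

We shall choose $k$ first and $m$ afterwards. Fix an order of the edges at every vertex.

*The code.* The Gilbert–Varshamov bound provides, for large $m$, a binary linear code $\mathcal C_0\subset\{\pm1\}^m$ of dimension at least $3m/4$ and distance at least $m/50$. Consider the assignments of signs to the edges of $\Gamma_2$ whose restriction $x_a$ to the edges at each vertex $a$ belongs to $\mathcal C_0$. Counting linear constraints, there are at least $2^{nm/2-nm/4}\ge2^n$ of them.

Encode such an assignment as $c=(c_1,\dots,c_n)$, where $c_j$ is the standard basis vector of $\mathbb R^{\mathcal C_0^k}$ indexed by the words $x_a$ at the $\Gamma_1$-neighbors of $j$. These vectors form $\mathcal C$, and property 1 holds.

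*The decoder.* Choose a smooth function $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,2]$ and to zero on $[3,\infty)$. Given $z=(z_1,\dots,z_n)$, put $\hat z_j=\chi(|z_j|)z_j$. For every unit vector $c_j$,

$$|\hat z_j-c_j|\le\min\{|z_j-c_j|,4\}.$$

Lemma 6 in the appendix provides a smooth map that returns the label of a point when its input is within distance $r$ of that point. It requires differently labeled points to be at least $2R$ apart, with $R>r$. We apply it three times.

- **Step 1.** For each $a$, compute $x'_a\in[-1,1]^m$ from the blocks $\hat z_j$ at its $\Gamma_1$-neighbors, using the root mean square of the block norms. The labeled points are the $k$-tuples of basis vectors that all assign the same word to $a$, and the label is that word. Take $R^2=1/2$ and $r^2=(1-\gamma)/2$.
- **Step 2.** For each $a$, compute $x''_a\in[-1,1]^m$ from the $m$ values that its $\Gamma_2$-neighbors $b$ assign to the edges $ab$ in $x'_b$. Use the root mean square norm, and label each word of $\mathcal C_0$ by itself. Take $R^2=1/50$ and $r^2=1/100$.
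- **Step 3.** For each $j$, compute $G_j(z)$ from the vectors $x''_a$ at its $\Gamma_1$-neighbors. Use the root mean square of the $km$ entries, and label each point of $\mathcal C_0^k$ by its basis vector. Take $R^2=1/(50k)$ and $r=0$.

*The estimate.* Let $v=z-c$, with $|v|^2\le(1/2-\gamma)n$. Let $\mathcal E_1$ consist of the vertices at which the $\Gamma_1$-average of $|\hat z_j-c_j|^2$ is at least $(1-\gamma)/2$. By (10), for $k$ large enough,

$$|\mathcal E_1|\le64\lambda_1^2\gamma^{-2}|v|^2\le|v|^2/400\le n/800 .$$

For $a\notin\mathcal E_1$, we have $x'_a=x_a$ throughout a neighborhood of $z$.

Let $\mathcal E_2$ consist of the vertices with at least $m/400$ of their $\Gamma_2$-neighbors in $\mathcal E_1$. Applying (10) to the indicator of $\mathcal E_1$ gives $|\mathcal E_2|\le1600\lambda_2^2|v|^2$. For $a\notin\mathcal E_2$, the input of Step 2 has squared error less than $1/100$, so $x''_a=x_a$ near $z$. Consequently, $G_j$ equals $c_j$ near $z$ for all but $k|\mathcal E_2|$ indices $j$.

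The derivative of $\hat z_j$ in the direction $v$ is bounded by an absolute constant, because it vanishes unless $|v_j|\le4$. Apply the Lipschitz bound of Lemma 6, with the maximum norm on the labels in Steps 1 and 2 and the Euclidean norm in Step 3. It bounds $|DG_j(z)v|$ by a constant that depends on $\gamma$ and $k$, but not on $m$ or $n$. Also, $|G_j(z)-c_j|\le2$. Hence, for $m$ large enough,

$$|G(z)-c|^2+|DG(z)v|^2\le C(\gamma,k)\lambda_2^2|v|^2\le|v|^2/25 .$$

The function $F_0(z)=-\frac12|z-G(z)|^2$ therefore satisfies

$$\langle\nabla F_0(z),v\rangle=-\langle v-(G(z)-c),\,v-DG(z)v\rangle\le-\tfrac12|v|^2 .$$

*The polynomial.* Write $F_0=\sum_jf_j$, where $f_j=-\frac12|z_j-G_j(z)|^2$. There is a constant $J$ such that each $f_j$ involves at most $J$ blocks and each block occurs in at most $J$ terms. Up to renaming variables, the $f_j$ belong to a finite list independent of $n$. Their gradients grow at most linearly.

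Apply Lemma 7 to each function in this list, with $\delta=1/(4J)$ and with $Y$ the set of all tuples of basis vectors. Let $F$ be the sum of the resulting polynomials, without its constant term. The errors add up to at most $|v|^2/4$, so properties 2 and 3 hold. ∎

### 4.2. Realization of Quartic Energies

**Lemma 5.** There is an absolute constant $C_0$ with the following property. Let $2\le d\le S/22-1$, and consider a polynomial on $\mathbb R^d$ of the form

$$W(y)=W_{\le2}(y)+\sum_{l=1}^{3d}\langle v_l,y\rangle^3+\sum_{i=1}^da_iy_i^4,\qquad \deg W_{\le2}\le2 .$$

Let $B\ge d$ bound all $|v_l|$, all $|a_i|$, and the absolute values of the coefficients of $W_{\le2}$. For $0<\theta\le B^{-C_0}$, put $\tau=\theta^4/(24B)$.

Then there is a network with the given head sizes, zero biases, and at most $d+1$ visible neurons whose update, after a translation and a dilation, has the form

$$(y,s)\longmapsto(y+\tau\nabla W(y),0)+\mathcal R(y,s). \tag{11}$$

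Here $s$ collects the remaining real coordinates. The remainder satisfies $|\mathcal R|,\|D\mathcal R\|\le B^{C_0}\theta\tau$ for $|y|,|s|\le B$.

*Proof.* In this proof, error terms are measured in the $C^2$ norm on $|y|\le2B$, and their constants are bounded by a fixed power of $B$. Put $\beta=1/(24B)$.

For every $k$, there is a list of at most $8k^2$ vectors in $\{\pm1\}^k$ whose uniform distribution has four-wise independent unbiased coordinates [21]. For $k=1$, two vectors suffice.

We partition the $d$ coordinates into sets $I_h$, one for each head. Let $Z_h(y)$ be the average of $\exp(\theta^2\langle\sigma,y_{I_h}\rangle)$ over such a list of sign vectors $\sigma$, with $Z_h=1$ if $I_h$ is empty. Through order four, $Z_h$ agrees with $\prod_{i\in I_h}\cosh(\theta^2y_i)$. Thus

$$\log Z_h=\frac{\theta^4}2|y_{I_h}|^2-\frac{\theta^8}{12}\sum_{i\in I_h}y_i^4+O(\theta^{10}).$$

We also distribute among the heads the following $5d$ positive terms:

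$$\theta^4(1+12\beta a_i)e^{\pm\theta y_i}\quad(i\le d),\qquad 6\beta\theta^5e^{\theta\langle v_l,y\rangle}\quad(l\le3d).$$

There is room for this allocation. A head with $P_h\ge13$ can take $k_h=\lfloor\sqrt{P_h/13}\rfloor$ coordinates and $5k_h$ extra terms. Any six smaller heads can together take one coordinate and five extra terms. This accommodates at least $S/22-1$ coordinates.

Let $Z'_h$ be the sum of the extra terms in head $h$. Since $Z'_h(0)=O(\theta^4)$ and $Z'_h-Z'_h(0)=O(\theta^5)$,

$$\log(Z_h+Z'_h)=\text{const}+\log Z_h+Z'_h-\tfrac12\theta^4Z'_h(0)|y_{I_h}|^2+O(\theta^9).$$

Sum over the heads, of which at most $6d$ are nonconstant, and expand the extra terms. The odd powers from each pair $e^{\pm\theta y_i}$ cancel. We obtain

$$
\sum_h\log(Z_h+Z'_h)=\text{affine}+\frac{\theta^4}2\langle y,Qy\rangle+\beta\theta^8(W-W_{\le2})(y)+O(\theta^9),
$$

where $Q=I+O(\theta^2)$ is symmetric.

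Replace $y$ by $Q^{-1/2}(I+\beta\theta^4\nabla^2W(0))^{1/2}y$. This sets the quadratic part exactly and changes the cubic and quartic parts by $O(\theta^{10})$. The linear part can be set at will by multiplying all terms of one head by the exponential of a linear function. Splitting terms into copies gives exactly $P_h$ terms in head $h$. We have thus constructed a network with

$$\psi(\theta^2y)=\text{const}+\tfrac12\theta^4|y|^2+\beta\theta^8W(y)+O(\theta^9).$$

In the coordinate $y$, its update is $y+\tau\nabla W(y)+O(\theta^5)$, where the error is now measured in the $C^1$ norm.

It remains to remove the biases. Append the real coordinate $\mu+b_{h\xi}/(H\mu)$ to $u^{h\xi}$, and write the new coordinate of the state as $H\mu+\theta^2s_1$. Up to a term independent of $\xi$, their product is

$$b_{h\xi}+\theta^2s_1b_{h\xi}/(H\mu).$$

The updated value of $s_1$ is $\theta^{-2}\sum_{h,\xi}w_{h\xi}b_{h\xi}/(H\mu)$. As $\mu\to\infty$, the network with these vectors and zero biases therefore converges, in $C^1$ on bounded sets, to the previous update together with $s_1\mapsto0$. Fix $\mu$ large, and append zero coordinates until the dimension is a multiple of $\dim\mathbb H$. ∎

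### 4.3. Proof of Theorem 2

Fix $\rho<\rho_1<\rho_2<1/2$ and put $D=\sqrt{2n}$. Take $\mathcal C$ and $F$ from Lemma 4 with $\gamma=1/2-2\rho_2^2$, so that (9) holds for $|z-c|\le\rho_2D$. In particular,

$$\nabla F(c)=0,\qquad\nabla^2F(c)\preceq-I/4\qquad(c\in\mathcal C).$$

Let $L\ge1$, polynomial in $n$, bound the first three derivatives of $F$ on $|z|\le4\sqrt n$. Put $\zeta=c_0/L^2$, where $c_0>0$ is a sufficiently small constant depending on $\rho$.

**Reduction to a quartic.** By the identity $4ab=(a+b)^2-(a-b)^2$, the monomials of $F$ are computed, up to constant factors, by a circuit of bounded depth with $O(n)$ gates. Each gate is a sum, a difference, or a square. Introduce a variable $\omega_j$ for each gate, and write $y=(z,\omega)\in\mathbb R^d$, with $d=O(n)$.

We rescale the gates by powers of a small number $\eta>0$. Assign the exponent $\nu_i=0$ to each input.

- If gate $j$ squares node $i$, put $\nu_j=2\nu_i+1$ and $q_j(y)=\eta y_i^2$.
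- If it adds or subtracts nodes $i,i'$, put $\nu_j=1+\max\{\nu_i,\nu_{i'}\}$ and $q_j(y)=\eta^{\nu_j-\nu_i}y_i\pm\eta^{\nu_j-\nu_{i'}}y_{i'}$.

Choose $\eta$, inverse polynomial in $n$, so that $q$ and its first two derivatives have norm at most $\zeta$ on the ball $\mathcal D=\{|y|\le4\sqrt n\}$.

Let $e(y)=\omega-q(y)$. When $e(y)=0$, the variable $\omega_j$ is $\eta^{\nu_j}$ times the value of gate $j$. Hence some linear function $\ell$ satisfies $\ell(y)=F(z)$ whenever $e(y)=0$.

The triangular map $\Psi(y)=(z,e(y))$ has a polynomial inverse of bounded degree. Put $\Phi=\ell\circ\Psi^{-1}$, so that $\Phi(z,0)=F(z)$. Since the exponents $\nu_j$ are bounded, the first three derivatives of $\Phi$ on the ball of radius $5\sqrt n$ have a bound $\Lambda\ge L$ that is polynomial in $n$. Define

$$K=\Lambda^2/\zeta,\qquad W(y)=\ell(y)-\tfrac K2|e(y)|^2 .$$

The quartic part of $W$ is diagonal. Its cubic part consists of at most $d$ monomials $y_jy_i^2$, and each is a sum of three cubes because $6ab^2=(a+b)^3+(a-b)^3-2a^3$.

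We can therefore choose $n$ proportional to $S$ so that Lemma 5 applies, with $B\ge4\sqrt n$ polynomial in $n$. Taking $\theta$ to be a suitable negative power of $n$, we obtain a network (11) with

$$\tau\le\zeta/K,\qquad|\mathcal R|,\|D\mathcal R\|\le\zeta\tau,$$

and with $1/\tau$ polynomial in $n$. In the estimates below, $O(\cdot)$ hides absolute constants.

**Approach to a codeword.** Fix $c\in\mathcal C$, and consider an orbit starting in the connected set

$$\mathcal X_c=\{(z,\omega,s):|z-c|\le\rho_1D,\ |\omega|\le D,\ |s|\le D\}.$$

Define

$$g(y)=e(y)-K^{-1}\partial_e\Phi(z,0),\qquad a=|g(y)|,\qquad r=|z-c| .$$

On $\mathcal D$, the map $g(y)-\omega$ and its derivative have norm at most $2\zeta$. Moreover,

$$\Lambda|e|\le\Lambda a+\Lambda^2/K\le\zeta(Ka+1). \tag{12}$$

Write $W=\widetilde W\circ\Psi$, where $\widetilde W(z,e)=\Phi(z,e)-K|e|^2/2$. Then $\nabla\widetilde W=(\nabla F(z),-Kg)+O(\Lambda|e|)$. Since $\|D\Psi-I\|\le\zeta$, we get

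$$\nabla W(y)=(\nabla F(z),-Kg)+O(\zeta(Ka+L)). \tag{13}$$

Suppose that $r\le\rho_2D$, $a\le D+2\zeta$, and $|s|\le D$. Then $|y|\le3\sqrt n$. The next step of $y$ has length $O(\tau(Ka+L))=O(\zeta\sqrt n)$, so it remains in $\mathcal D$. The new value of $s$ has norm at most $\zeta\tau$.

By (9), the bound $|\nabla F(z)|\le Lr$, and $\tau\le1/(4L^2)$,

$$|z+\tau\nabla F(z)-c|\le(1-\tau/8)r .$$

Also, (13) shows that the new value of $g$ is $(1-\tau K)g+O(\tau\zeta(Ka+L))$. The new values of $r$ and $a$ thus satisfy

$$
r'\le(1-\tau/8)r+O(\tau\zeta(Ka+L)),\qquad a'\le(1-\tau K/2)a+O(\tau\zeta L). \tag{14}
$$

Put $\kappa=(\rho_2-\rho_1)/2$. Since $\zeta$ is small compared with $\kappa$, the decrease of $\kappa a$ absorbs the term $O(\tau\zeta Ka)$. Hence

$$r'+\kappa a'\le(1-\tau/8)(r+\kappa a)+O(\tau\zeta L). \tag{15}$$

Initially, $r+\kappa a\le\rho_2D$ and $a\le D+2\zeta$. By (14) and (15), these inequalities persist, so the estimates hold along the whole orbit. After a number of steps polynomial in $n$, and from then on,

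$$r+Ka=O(\zeta L). \tag{16}$$

The steps now have length $O(\tau L)$. Since $K\tau\le\zeta$, the estimate (16) also holds on the segments joining consecutive states.

**Convergence.** Consider the Hessian of $\widetilde W$ at points satisfying (16). By (12), its $zz$ block is $\nabla^2F(c)+O(\zeta L^2)$. Its mixed block has norm at most $\Lambda$, and its $ee$ block is at most $(\Lambda-K)I$. The inequality

$$2\Lambda|v_1||v_2|\le2\zeta|v_1|^2+\tfrac K2|v_2|^2$$

then gives $\nabla^2\widetilde W\preceq-I/5$. Furthermore, $|\partial_e\widetilde W|=O(1)$ and $\|D^2q\|\le\zeta$, so

$$\nabla^2W=D\Psi^{\mathsf T}(\nabla^2\widetilde W)D\Psi+O(\zeta)\preceq-I/6,\qquad\|\nabla^2W\|=O(K).$$

Thus the derivative of (11) has norm at most $1-\tau/7$ on the segments above. Successive steps contract by this factor. The orbit converges geometrically to a fixed point at which the derivative has norm less than one. This also gives the stated recall time.

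Such fixed points have open and disjoint basins. Since $\mathcal X_c$ is connected, all its points converge to the same fixed point $x_c$. By (16),

$$|x_c-(c,0,0)|=O(\zeta L)=O(c_0).$$

The points $x_c$ are therefore distinct, and the set $\mathcal A=\{x_c:c\in\mathcal C\}$ has diameter at most $D+O(c_0)$. The basin of $x_c$ contains the ball of radius $\rho_1D-O(c_0)$ around it. For small $c_0$, this radius is at least $\rho\operatorname{diam}\mathcal A$. Finally, $|\mathcal A|\ge2^n$ with $n$ proportional to $S$. ∎

## 5. Examples

Let us specialize (1), keeping the noise tolerance fixed. The conclusions are the same for every Cayley–Dickson algebra.

**Example 1 (Modern Hopfield networks).** For one head with $P$ neurons, the capacity is $\exp(\Theta(\sqrt P))$. Hence $\Theta(n^2)$ hidden neurons are necessary and sufficient for storing $2^n$ patterns. By (5), a network with bounded relaxation time $t_*$ stores at most $P^{O(\log P)}$ patterns. A network that attains the optimal order must have $t_*=\Omega(\sqrt P/\log^2P)$.

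**Example 2 (Gaussian mean shift).** Let $H=1$ and $b_\xi=\log\pi_\xi-\alpha|u^\xi|^2/2$. Then $T$ is the mean shift map of the Gaussian mixture with weights $\pi_\xi$, means $u^\xi$, and covariance $\alpha^{-1}I$. In any dimension, a set of modes of diameter $\Delta$, each attracting the ball of radius $\rho\Delta$ around it, has at most $\exp(C\sqrt P/\rho)$ elements. The dependence on $P$ is optimal.

**Example 3 (Several heads).** If $P$ hidden neurons are divided equally among $H$ heads, the capacity is $\exp(\Theta(\sqrt{HP}))$, whereas there are only $(P/H)^H$ winner-take-all states. A head of size two is a logistic hidden unit with tied weights. At the extreme $H=P/2$ we thus obtain $\exp(\Theta(P))$, the order found for threshold units in [8].

## 6. Concluding Remarks

We determined the logarithm of the storage capacity of normalized ECNNs up to constant factors, for every division of the hidden layer into heads and every fixed noise tolerance below one half. A head with $P$ neurons contributes on the order of $\sqrt P$ bits. This is far more than the $\log P$ bits of a winner-take-all head, and far less than the order $P$ obtained by splitting it into independent units.

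The result has some limitations. The stored set in Theorem 2 is a designed code, the weights are finely tuned, and the constant $c_\rho$ is small. Thus the theorem does not provide a learning rule for prescribed data. The two sides of (1) are not matched as functions of $\rho$, and we do not know the exact power of $S$ required for the recall time. Finally, the upper bound uses the fact that the output is a weighted average. We leave open the corresponding problem for the networks of [2], which apply a nonlinear function to each visible neuron.

## Appendix. Two Approximation Lemmas

**Lemma 6.** Let $Y$ be a finite subset of a Euclidean space, whose points carry labels in a finite-dimensional real vector space. Suppose that points with different labels are at distance at least $2R$, and let $0\le r<R$.

There is a smooth map, with values in the convex hull of the labels and zero, that equals the label of $y$ within distance $r$ of each $y\in Y$. For every norm in which all labels have length at most one, its Lipschitz constant is at most $2/(R-r)$.

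*Proof.* Put $\delta=(R-r)/2$. Let $\varphi$ equal one on $[0,r+\delta]$, vanish on $[R,\infty)$, and be linear in between. For each label $l$, let $Y_l$ be the set of points carrying it, and consider

$$x\longmapsto\sum_l\varphi(\operatorname{dist}(x,Y_l))\,l .$$

The coefficients are nonzero on disjoint open sets, so a segment joining two of these sets contains a point where all coefficients vanish. Hence the map is $(1/\delta)$-Lipschitz. Convolve it with a smooth probability density supported in the ball of radius $\delta$. ∎

**Lemma 7.** Let $Y$ be a finite subset of a sphere centered at the origin of $\mathbb R^m$. Let $f$ be smooth, with $|\nabla f(z)|=O(1+|z|)$. For every $\delta>0$, there is a polynomial $\tilde f$ such that

$$\langle\nabla\tilde f(z)-\nabla f(z),z-y\rangle\le\delta|z-y|^2\qquad(z\in\mathbb R^m,\ y\in Y).$$

*Proof.* By rescaling, assume that the sphere has radius one. Polynomials are dense in the $C^2$ norm on the ball $|z|\le4$. After a small correction by Hermite interpolation, we obtain a polynomial $f_1$ with $\nabla f_1=\nabla f$ on $Y$ and $\|\nabla^2f_1-\nabla^2f\|\le\delta/2$ on this ball. There, $f_1$ satisfies the required inequality with $\delta/2$.

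Put $\sigma(z)=(|z|^2-1)/4$ and $\tilde f=f_1-\sigma^{2J}$. The second term subtracts

$$\Theta(z)=J\sigma(z)^{2J-1}\langle z,z-y\rangle$$

from the left-hand side. There are three cases.

- If $|z|\le1$, then $|\sigma(z)|\le\min\{1/4,|z-y|/2\}$, so $|\Theta(z)|\le J4^{2-2J}|z-y|^2$.
- If $1\le|z|\le4$, then $\Theta(z)\ge0$.
- If $|z|\ge4$, then $\Theta(z)\ge(|z|/2)^{2J-1}$. For large $J$, this exceeds the polynomially bounded quantity $|\nabla f_1(z)-\nabla f(z)|\,|z-y|$ throughout the region.

Any sufficiently large integer $J$ completes the proof. ∎
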